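# Compiled Prediction Games: Minimax Regret in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Koriche (2018) showed that, once a decision set over $d$ literals is compiled into a `dDNNF` circuit $C$, mirror descent attains regret $d(\sqrt T+\ln T+1)$ in $\mathcal O(d^2|C|\ln T)$ time per round. We reduce this time to $\tilde{\mathcal O}(|C|)$, for every horizon and for every smooth `DNNF` circuit, deterministic or not. We also reduce the regret to $(1+o(1))\,d\sqrt{T/8\pi}$, which is minimax optimal over this class, leading constant included. The method handles any strongly convex regularizer without a condition number, and it gives regret at most $d\sqrt T$ under semi-bandit feedback. It has two parts. The first reduces prediction on a circuit to minimum-cost flow, at the price of logarithmic factors in the regret. The second trades those factors for running time.

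## 1. Introduction

Many sequential decision problems, such as repeated configuration or planning, require choosing among the solutions of a fixed set of Boolean constraints while the costs keep changing. Since the constraints are fixed, they can be compiled once into a circuit on which offline optimization takes linear time. This paper asks whether optimal *online* optimization can then be nearly as cheap.

The game is played on a decision set $\mathcal S\subseteq\{0,1\}^d$ for $T\ge2$ rounds. In round $t$ the learner draws $\boldsymbol s_t\in\mathcal S$, while the environment, which may react to earlier rounds, picks $\boldsymbol\ell_t\in[0,1]^d$. With *full information* the learner then sees $\boldsymbol\ell_t$. With *semi-bandit* feedback it sees only the coordinates selected by $\boldsymbol s_t$. The expected regret and the pseudo-regret are

$$R_T=\mathbb E\max_{\boldsymbol s\in\mathcal S}\sum_{t=1}^T\langle\boldsymbol\ell_t,\boldsymbol s_t-\boldsymbol s\rangle,\qquad \bar R_T=\max_{\boldsymbol s\in\mathcal S}\mathbb E\sum_{t=1}^T\langle\boldsymbol\ell_t,\boldsymbol s_t-\boldsymbol s\rangle .$$

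They coincide when the losses are fixed in advance. Our other measure is the time per round, given a circuit $C$ representing $\mathcal S$.

**Related Work.** The optimal worst-case regret is of order $d\sqrt T$ (Koolen et al., 2010; Audibert et al., 2014). The closest work is that of Koriche (2018), who studied games compiled into deterministic Decomposable Negation Normal Form (`dDNNF`). There, Expanded Hedge (EH) and Follow the Perturbed Leader (FPL) take $\mathcal O(|C|)$ time per round and have regret $\mathcal O(d^{3/2}\sqrt T)$. The main theorem of that paper implements mirror descent with pairwise conditional gradients (PCG). It reaches the optimal rate in $\tilde{\mathcal O}(\frac\beta\alpha d^2|C|)$ time per round, where $\beta/\alpha$ is the condition number of the regularizer.

Methods based on a linear optimization oracle narrow this gap without closing it. Gaussian FPL has regret $\mathcal O(d^{5/4}\sqrt T)$ (Abernethy et al., 2014), which is tight for i.i.d. Gaussian noise (Cohen & Hazan, 2015). Negrea et al. (2027) study correlated noise, but do not obtain the rate $d\sqrt T$. That rate follows from cutting-plane projections with $\tilde{\mathcal O}(d)$ oracle calls (Lee et al., 2015), or from online Frank–Wolfe with $T$ calls per round, a number that is necessary for general convex bodies of high dimension (Weibel et al., 2026; Aggarwal, 2026). To our knowledge, no bound below $\tilde{\mathcal O}(\min\{d,T\}|C|)$ per round has been published for optimal regret on general `dDNNF` circuits.

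Decision diagrams are a special case, because their solutions are paths. Component Hedge can be run on the arcs, with regret $\mathcal O(d\sqrt{T\ln|C|})$, and its projections are convex flow problems solvable in almost-linear time (Chen et al., 2022). General and-nodes lead instead to hyperpaths, as in online dynamic programming (Rahmanian & Warmuth, 2017), and their projections are not network flow problems.

**Our Results.** Theorem 1 gives a strategy that solves polylogarithmically many minimum-cost flow problems of size $\mathcal O(|C|)$ per round. It achieves (a) the worst-case bound of mirror descent for any strongly convex regularizer, up to a small slack, (b) the exact minimax leading constant, and (c) the optimal rate for semi-bandits. Part (c) supplies the low-polynomial-time guarantee asked for in the conclusion of Koriche (2018), although not through PCG. Proposition 6 adds an elementary strategy for `dDNNF` that takes $\mathcal O(\sqrt d\,|C|\ln(dT))$ time and uses no flow solver.

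Several ingredients are borrowed. Heavy paths are due to Sleator & Tarjan (1983), and Maiti et al. (2025) use a related decomposition for path bandits. Local losses built from value functions recall counterfactual regret (Zinkevich et al., 2007). Adding a subgradient of the distance to the loss is the reduction of Cutkosky & Orabona (2018). Our inner loop is related to infeasible projections (Garber & Kretzu, 2022) and online boosting (Hazan & Singh, 2021). The new elements are the flow relaxation of a `DNNF` circuit (Section 2) and a loop whose length does not depend on $T$ and which preserves the leading constant of an unconstrained learner (Section 3).

## 2. Tractable Tracking via Compilation

We keep the setting of Koriche (2018). There are $n\ge2$ binary attributes and $d=2n$ literals, and $\bar\imath$ denotes the index of the literal opposite to $x_i$. Every solution satisfies $s(i)+s(\bar\imath)=1$.

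The circuit $C$ is a rooted DAG with $|C|$ edges, binary and-nodes and or-nodes, and literals at the leaves. Let $att(c)$ be the set of attributes below node $c$, and $n(c)=|att(c)|$. We assume that $C$ is a *smooth* `DNNF`: the children of an and-node have disjoint attribute sets, the children of an or-node have equal attribute sets, and the root mentions every attribute. Its set of models is $\mathcal S\neq\varnothing$. Constant leaves, if any, are first removed by propagation in linear time. The circuit is a `dDNNF` if, in addition, the children of each or-node have no common model. We use this property only in Section 3.5.

Real arithmetic, rounding, elementary functions, the normal distribution function and biased coin flips have unit cost. All flow instances will be integral. For an instance with $k$ vertices and arcs, demands and capacities bounded by $U$, and costs bounded by $U'$, either of the following results can be used.

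- **(F1)** A minimum-cost flow can be computed deterministically in $k^{1+o(1)}\log U\log U'$ time (van den Brand et al., 2023, Theorem 1.1).
- **(F2)** A minimum-cost flow can be computed in $\mathcal O(k\log^{\mathcal O(1)}(k+U+U'))$ expected time (arXiv:2612.21496, Theorem 2.1).

This section constructs the following object.

**Definition 1.** A *$(\rho,N)$-tracker* for $\mathcal S$ holds at step $k$ a distribution on $\mathcal S$ whose mean $\boldsymbol p_k$ is known exactly. It then receives $\boldsymbol\lambda_k\in[-1,1]^d$, which may depend on $\boldsymbol p_k$. On every run of at most $N$ steps, and for every $\boldsymbol s\in\mathcal S$,
$$\sum_k\langle\boldsymbol\lambda_k,\boldsymbol p_k-\boldsymbol s\rangle\le\rho\, d\sqrt N .$$

### 2.1. Certificates and Flows

A *certificate* is obtained by descending from the root, following both edges of each visited and-node and one edge of each visited or-node. It is a tree, since two paths to the same node would split at an and-node whose children share an attribute. By smoothness and decomposability, it has exactly one leaf per attribute. Its leaves therefore spell a solution in $\mathcal S$, and every solution in $\mathcal S$ has at least one certificate.

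For an and-node $c$, name the children $h(c)$ and $l(c)$ so that $n(l(c))\le n(c)/2$. They are its *heavy* and *light* children. We build a network whose vertices are the nodes of $C$ and a new *hub* $o$.

| Node $c$ | Arcs | Weight $w_e$ |
|---|---|---|
| or-node | one arc to each child | unweighted |
| and-node | $c\to h(c)$ and $o\to l(c)$ | $n(l(c))$ each |
| leaf | $c\to o$ | $1$ |

Table 1: The network of a circuit. Parallel arcs are kept distinct.

A *flow* is a nonnegative arc vector with net outflow $1$ at the root, $-1$ at the hub and $0$ elsewhere. Let $A$ be the set of weighted arcs, and write $W\boldsymbol f=(w_ef_e)_{e\in A}$. The two arcs of an and-node need not carry the same amount. This relaxation is what turns hyperpaths into ordinary flows. Put $D=d\lceil\log_2d\rceil$.

**Proposition 1.** Given a certificate, let $\boldsymbol u$ be the indicator vector of its chosen or-arcs, both arcs of each of its and-nodes, and the arcs of its leaves. Then $\boldsymbol u$ is a flow and $\|W\boldsymbol u\|_1\le D$.

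*Proof.* Each node of the certificate emits one unit, and each one except the root receives one unit. The hub receives $n$ units from the leaves and emits one for each of the $n-1$ and-nodes. So $\boldsymbol u$ is a flow.

The number of attributes at least halves when we pass to a light child, so a root-to-leaf path does this at most $\log_2n$ times. Summing over the and-nodes of the certificate gives $\sum_c n(l(c))\le n\log_2n$. Hence $\|W\boldsymbol u\|_1\le n+2n\log_2n\le D$. ☐

### 2.2. Flows and Sampling

Any flow $\boldsymbol f$ defines a random certificate: at each visited or-node, independently choose an outgoing arc with probability proportional to $\boldsymbol f$, or the left arc if both carry zero. Let $\boldsymbol p(\boldsymbol f)\in\mathrm{conv}(\mathcal S)$ be the mean of the resulting solution. Sampling takes $\mathcal O(|C|)$ time. So does computing $\boldsymbol p(\boldsymbol f)$, by propagating visit probabilities from the root.

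These visit probabilities may be far from $\boldsymbol f$. Nevertheless, the regret of $\boldsymbol p(\boldsymbol f)$ can be written exactly as a regret of $W\boldsymbol f$ with bounded losses.

**Proposition 2.** Given a flow $\boldsymbol f$ and $\boldsymbol\lambda\in[-1,1]^d$, one can compute in $\mathcal O(|C|)$ time a vector $\boldsymbol\gamma\in[-1,1]^A$ such that, for every certificate with flow $\boldsymbol u$ and solution $\boldsymbol s$,
$$\langle\boldsymbol\lambda,\boldsymbol p(\boldsymbol f)-\boldsymbol s\rangle=\langle\boldsymbol\gamma,W\boldsymbol f-W\boldsymbol u\rangle .$$

*Proof.* Let $V(c)$ be the expected sum of $\boldsymbol\lambda$ over the leaves reached when the sampler starts at $c$. It equals $\lambda(i)$ at a leaf $x_i$, the sum of the children's values at an and-node, and their average under the sampler at an or-node. Thus $|V(c)|\le n(c)$ and $V(\text{root})=\langle\boldsymbol\lambda,\boldsymbol p(\boldsymbol f)\rangle$. Set $V(o)=0$.

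Define the *drop* of an arc as $V(\text{tail})-V(\text{head})$, and for $e\in A$ let $\gamma_e$ be its drop divided by $w_e$. A leaf arc has drop $\lambda(i)$. The two arcs of an and-node $c$ have drops $V(l(c))$ and $-V(l(c))$. So $|\gamma_e|\le1$.

By flow conservation, the $\boldsymbol f$-weighted sum of all drops is $V(\text{root})-V(o)$. The arcs leaving any or-node contribute zero in total, by the definition of the sampler. Hence $\langle\boldsymbol\gamma,W\boldsymbol f\rangle=\langle\boldsymbol\lambda,\boldsymbol p(\boldsymbol f)\rangle$. In $\langle\boldsymbol\gamma,W\boldsymbol u\rangle$ the two arcs of each and-node cancel, and the leaf arcs give $\langle\boldsymbol\lambda,\boldsymbol s\rangle$. ☐

### 2.3. Flows and Projection

Projecting onto flows in the $\ell_1$ norm is a minimum-cost flow problem, and its dual provides a separating vector.

**Proposition 3.** Let $\boldsymbol z\in\mathbb R^A_{\ge0}$ with $\|\boldsymbol z\|_1\le D$, and let $Q$ be a positive integer. One can compute a flow $\boldsymbol f$ and a vector $\boldsymbol\sigma\in[-1,1]^A$ such that, for every flow $\boldsymbol u$,
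$$\|\boldsymbol z-W\boldsymbol f\|_1\le\langle\boldsymbol\sigma,\boldsymbol z-W\boldsymbol u\rangle+d|A|/Q .$$
This takes $\mathcal O(|C|)$ operations and two integral minimum-cost flow computations of size $\mathcal O(|C|)$, with $U=\mathcal O(DQ+|C|)$ and $U'=n$.

*Proof.* Let $b_e=\lfloor Qz_e/w_e\rfloor/Q$ and $\tilde z_e=w_eb_e$. Then $\|\tilde{\boldsymbol z}\|_1\le D$ and $\|\boldsymbol z-\tilde{\boldsymbol z}\|_1\le n|A|/Q$.

*The flow.* Replace each $e\in A$ by a cheap copy of capacity $b_e$ and cost $-w_e$, and an expensive copy of capacity $4D$ and cost $w_e$. Give unweighted arcs capacity $4D$ and cost $0$. Scaling capacities and demands by $Q$ makes the instance integral. Let $\boldsymbol f$ be an optimal solution, with the two copies of each arc added together.

An optimal solution fills cheap copies first, so $\boldsymbol f$ minimizes $\sum_{e\in A}w_e|f_e-b_e|=\|\tilde{\boldsymbol z}-W\boldsymbol f\|_1$ subject to the capacities. A certificate flow achieves at most $2D$, so $\|W\boldsymbol f\|_1\le3D$. Since $C$ is acyclic, every path or cycle in a decomposition of $\boldsymbol f$ enters the hub through a leaf arc. Thus $f_e\le3D$ on all arcs, and no capacity $4D$ is reached.

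*The potentials.* By optimality, the residual network has no negative cycle. Add a source joined to every vertex at cost zero, and let $\pi$ be the distance from this source. To compute $\pi$, send one unit from the source to every vertex at minimum cost, with all capacities equal to the number of vertices. The cost of any feasible solution is $\sum_c\pi(c)$ plus its total reduced cost. Reduced costs are nonnegative and vanish on a shortest-path tree. So an optimal solution uses only arcs of zero reduced cost. Its support reaches every vertex from the source, and a graph search recovers $\pi$.

*The separating vector.* Put $\theta_e=\pi(\text{head})-\pi(\text{tail})$. Along each residual arc, $\pi$ increases by at most the cost of the arc. For an unweighted arc this gives $\theta_e\le0$, with equality if $f_e>0$. For $e\in A$ it gives:

- $\theta_e\le w_e$, with equality if $f_e>b_e$;
- $\theta_e\le-w_e$ if $f_e<b_e$;
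- $\theta_e\ge-w_e$ if $f_e>0$.

Let $\mu_e=\max\{\theta_e,-w_e\}$ on $A$, and $\mu_e=0$ elsewhere. On all arcs, $\mu_e\ge\theta_e$, with equality when $f_e>0$. On $A$ we have $|\mu_e|\le w_e$ and $\mu_e(f_e-b_e)=w_e|f_e-b_e|$. Any flow $\boldsymbol u$ has the same net outflows as $\boldsymbol f$, so
$$\langle\boldsymbol\mu,\boldsymbol u-\boldsymbol f\rangle\ge\langle\boldsymbol\theta,\boldsymbol u-\boldsymbol f\rangle=0 .$$
With $\sigma_e=-\mu_e/w_e$, we obtain
$$\langle\boldsymbol\sigma,\tilde{\boldsymbol z}-W\boldsymbol u\rangle=\sum_{e\in A}\mu_e(u_e-b_e)\ge\sum_{e\in A}\mu_e(f_e-b_e)=\|\tilde{\boldsymbol z}-W\boldsymbol f\|_1 .$$
Replacing $\tilde{\boldsymbol z}$ by $\boldsymbol z$ changes each end by at most $n|A|/Q$. ☐

### 2.4. The Tracker

Let $m=|A|+1$. We run exponential weights over the weighted arcs and one slack coordinate of loss zero.

**Algorithm 1** Flow Tracker

> **Input:** circuit $C$, number of steps $N$
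>
> Set $\xi=\sqrt{\ln m/(2N)}$, $Q=dmN$ and $\boldsymbol H=\boldsymbol 0\in\mathbb R^A$. At each step:
> 1. Set $z_e=D\exp(-\xi H_e)\big/\big(1+\sum_{e'\in A}\exp(-\xi H_{e'})\big)$.
> 2. Compute $(\boldsymbol f,\boldsymbol\sigma)$ from $\boldsymbol z$ by Proposition 3, and output $\boldsymbol p(\boldsymbol f)$ with its sampler.
> 3. On receiving $\boldsymbol\lambda$, compute $\boldsymbol\gamma$ by Proposition 2, and add $\boldsymbol\gamma+\boldsymbol\sigma$ to $\boldsymbol H$.

**Proposition 4.** Algorithm 1 is a $(\rho,N)$-tracker with $\rho=3\lceil\log_2d\rceil\sqrt{\ln m}$.

*Proof.* Fix $\boldsymbol s\in\mathcal S$ and the flow $\boldsymbol u$ of one of its certificates. At each step, Propositions 2 and 3 give
$$\langle\boldsymbol\lambda,\boldsymbol p(\boldsymbol f)-\boldsymbol s\rangle\le\langle\boldsymbol\gamma,\boldsymbol z-W\boldsymbol u\rangle+\|\boldsymbol z-W\boldsymbol f\|_1\le\langle\boldsymbol\gamma+\boldsymbol\sigma,\boldsymbol z-W\boldsymbol u\rangle+1/N .$$
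With the slack coordinate, $\boldsymbol z/D$ and $W\boldsymbol u/D$ are distributions on $m$ experts, by Proposition 1. On any sequence of at most $N$ loss vectors with entries in $[-2,2]$, exponential weights has regret at most $\ln m/\xi+2\xi N$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled). The total is therefore at most $2\sqrt2\,D\sqrt{N\ln m}+1$. Since $D\ge8$ and $m\ge5$, this is at most $3D\sqrt{N\ln m}$. ☐

The proof holds whichever optimal flows are returned, so a randomized exact solver affects only the running time.

## 3. Optimal Prediction via Compilation

We now move the factor $\rho$ from the regret into the running time. Table 2 compares the outcome with earlier bounds.

| Algorithm | Regret | Time per round |
|---|---|---|
| EH (Koriche, 2018) | $\mathcal O(d^{3/2}\sqrt T)$ | $\mathcal O(\lvert C\rvert)$ |
| Gaussian FPL | $\mathcal O(d^{5/4}\sqrt T)$ | $\mathcal O(\lvert C\rvert)$ |
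| Gradient descent with PCG (Koriche, 2018) | $d(\sqrt T+\ln T+1)$ | $\mathcal O(d^2\lvert C\rvert\ln T)$ |
| Gradient descent with cutting planes | $\mathcal O(d\sqrt T)$ | $\tilde{\mathcal O}(d\lvert C\rvert+d^3)$ |
| Multi-step online Frank–Wolfe | $\mathcal O(d\sqrt T)$ | $\mathcal O(T\lvert C\rvert)$ |
| **Theorem 1(b)** | $(1+o(1))\,d\sqrt{T/8\pi}$ | $\tilde{\mathcal O}(\lvert C\rvert)$ |
| **Theorem 1(c)**, semi-bandit | $\bar R_T\le d\sqrt T$ | $\tilde{\mathcal O}(\lvert C\rvert)$ |

Table 2: $\tilde{\mathcal O}$ hides powers of $\ln(|C|T)$. The last two times are expected times under (F2).

### 3.1. Guided Tracking

A *guide* is an online linear learner on $\mathbb R^d$ that ignores the circuit. Its regret against $\boldsymbol s$ is
$$\Gamma(\boldsymbol s)=\sum\langle\boldsymbol g,\boldsymbol y-\boldsymbol s\rangle,$$
where the sum runs over all vectors $\boldsymbol g$ it receives, and $\boldsymbol y$ is its point just before receiving $\boldsymbol g$.

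In each round, Algorithm 2 pulls the guide and the tracker toward each other. The tracker never sees the losses of the game. It receives only the direction of disagreement, and the guide receives the opposite direction scaled by $1/M$, which we call a *correction*. Each disagreement enlarges the distance that the algorithm is willing to accept.

**Algorithm 2** Guided Tracking

> **Parameters:** a power of two $M\ge8$, $J=1+2M\log_2M$, numbers $\delta_t\ge0$
>
> **Input:** a guide and a $(\rho,TJ)$-tracker
>
> In each round $t=1,\dots,T$:
> 1. Set $r_0=\delta_t/M$.
> 2. For $k=0,\dots,J-1$:
>    - Read the tracker's mean $\boldsymbol p^k$ and the guide's point $\boldsymbol y^k$. Set $\Delta_k=\|\boldsymbol p^k-\boldsymbol y^k\|_1$.
>    - If $\Delta_k\le r_k$, set $(\boldsymbol p_t,\boldsymbol y_t)=(\boldsymbol p^k,\boldsymbol y^k)$ and go to Step 4.
>    - Send $\boldsymbol\lambda^k=\mathrm{sign}(\boldsymbol p^k-\boldsymbol y^k)$ to the tracker and $-\boldsymbol\lambda^k/M$ to the guide. Set $r_{k+1}=r_k+\Delta_k/M$.
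> 3. Set $\boldsymbol p_t=\boldsymbol p^0$, and let $\boldsymbol y_t$ be the guide's current point.
> 4. Play $\boldsymbol s_t$ using the stored sampler of $\boldsymbol p_t$, and send a feedback vector $\boldsymbol g_t$ to the guide.

We call the guide *stable* if each correction in round $t$ moves its point by at most $\delta_t/M$ in the $\ell_1$ norm. Write $\nu=\sqrt J/M$. Since $J\le M^2$ for $M\ge8$, we have $\nu\le1$. Also $2/M\le\nu$.

**Lemma 1.** If the guide is stable, then on every run and for every $\boldsymbol s\in\mathcal S$,
$$\sum_{t=1}^T\Big(\|\boldsymbol p_t-\boldsymbol y_t\|_1+\langle\boldsymbol g_t,\boldsymbol y_t-\boldsymbol s\rangle\Big)\le\Gamma(\boldsymbol s)+\rho\nu d\sqrt T+\frac1M\sum_{t=1}^T\delta_t .\tag{1}$$

*Proof.* Suppose round $t$ makes $K\le J$ corrections. We claim that $\|\boldsymbol p_t-\boldsymbol y_t\|_1\le r_K$. If $K<J$, this is the exit test.

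If $K=J$, every test failed, so $r_{k+1}\ge(1+1/M)r_k$ for all $k<J$. Moreover $r_1=(\delta_t+\Delta_0)/M$ and $(1+1/M)^M\ge2$. Hence
$$r_J\ge(1+1/M)^{2M\log_2M}\,r_1\ge M(\delta_t+\Delta_0).$$
By stability, $\|\boldsymbol p^0-\boldsymbol y_t\|_1\le\Delta_0+J\delta_t/M\le\Delta_0+M\delta_t$. This proves the claim.

Since $\Delta_k=\langle\boldsymbol\lambda^k,\boldsymbol p^k-\boldsymbol y^k\rangle$, the claim reads
$$\|\boldsymbol p_t-\boldsymbol y_t\|_1\le\frac{\delta_t}M+\frac1M\sum_{k<K}\langle\boldsymbol\lambda^k,\boldsymbol p^k-\boldsymbol s\rangle+\sum_{k<K}\langle-\boldsymbol\lambda^k/M,\boldsymbol y^k-\boldsymbol s\rangle .$$
Add $\langle\boldsymbol g_t,\boldsymbol y_t-\boldsymbol s\rangle$ to both sides and sum over $t$. The terms of the guide add up to $\Gamma(\boldsymbol s)$. The tracker makes at most $TJ$ steps, so its terms add up to at most $\rho d\sqrt{TJ}/M=\rho\nu d\sqrt T$. ☐

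Given $\varepsilon\in(0,1]$, we use the Flow Tracker and take the least power of two $M\ge8$ such that
$$(\rho+2)\,\nu\le\varepsilon .\tag{2}$$

**Theorem 1.** Let $\mathcal S$ be represented by a smooth `DNNF` circuit $C$, and let $T\ge2$ and $\varepsilon\in(0,1]$. With a suitable guide in each case, Guided Tracking has the following guarantees.

**(a)** Let $F$ be closed and $\alpha$-strongly convex with respect to $\|\cdot\|_2$ on a closed convex set $\mathcal K\supseteq\mathrm{conv}(\mathcal S)$. Suppose that the gradient of its conjugate $F^*$ over $\mathcal K$ is computable in $\mathcal O(|C|)$ time. Let $F$ be differentiable at a given point $\boldsymbol q\in\mathcal K$, and let $B_F$ be its Bregman divergence. For any $\eta>0$, with full information,
$$R_T\le\frac1\eta\max_{\boldsymbol s\in\mathcal S}B_F(\boldsymbol s,\boldsymbol q)+(1+\varepsilon)\frac{\eta dT}{2\alpha}+\varepsilon d\sqrt T .$$

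**(b)** With full information,
$$R_T\le\Big(\frac1{\sqrt{8\pi}}+\varepsilon\Big)d\sqrt T+\frac d8(\ln T+2).$$

**(c)** With semi-bandit feedback, $\bar R_T\le(\sqrt{\ln2}+\varepsilon)\,d\sqrt T$.

In each case, a round takes $\mathcal O\big(\varepsilon^{-2}|C|\ln^{\mathcal O(1)}(|C|T/\varepsilon)\big)$ expected time using (F2). For fixed $\varepsilon$, it takes $|C|^{1+o(1)}\ln T$ worst-case time using (F1).

*Proof.* Since $\nu^2=\Theta(\ln M/M)$, condition (2) gives
$$J=\mathcal O\big((\rho/\varepsilon)^2\ln^2(\rho/\varepsilon)\big),\qquad\text{where }\rho^2=\mathcal O(\ln^2d\,\ln|C|).$$
Note that $d=\mathcal O(|C|)$. Each guide below is updated in $\mathcal O(|C|)$ time. By Proposition 3, a round therefore takes $\mathcal O(J|C|)$ operations and $\mathcal O(J)$ flow computations. These have size $\mathcal O(|C|)$, with $U'=n$ and $U\le|C|^{\mathcal O(1)}TJ$. Both time bounds follow.

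With full information we take $\boldsymbol g_t=\boldsymbol\ell_t$. Given the past, $\boldsymbol p_t$ and $\boldsymbol\ell_t$, the mean of $\boldsymbol s_t$ is $\boldsymbol p_t$. Also $\langle\boldsymbol\ell_t,\boldsymbol p_t-\boldsymbol y_t\rangle\le\|\boldsymbol p_t-\boldsymbol y_t\|_1$. So for a stable guide, Lemma 1 gives
$$R_T\le\mathbb E\max_{\boldsymbol s\in\mathcal S}\Gamma(\boldsymbol s)+\rho\nu d\sqrt T+\frac1M\sum_t\delta_t .\tag{3}$$
Sections 3.2–3.4 specify the three guides and complete the proof.

### 3.2. Mirror Descent

From now on, $\boldsymbol G$ denotes the sum of all vectors received so far by the guide, corrections included.

*Proof of Theorem 1(a).* Let $\Omega(\boldsymbol u)=\max_{\boldsymbol y\in\mathcal K}\{\langle\boldsymbol u,\boldsymbol y\rangle-B_F(\boldsymbol y,\boldsymbol q)\}$. The guide holds
$$\boldsymbol y=\nabla\Omega(-\eta\boldsymbol G)=\nabla F^*(\nabla F(\boldsymbol q)-\eta\boldsymbol G).$$
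By strong convexity, $\nabla\Omega$ is $1/\alpha$-Lipschitz in the Euclidean norm. A correction has Euclidean norm at most $\sqrt d/M$, so the guide is stable with $\delta_t=\eta d/\alpha$.

An update $\boldsymbol g$ increases $\Omega(-\eta\boldsymbol G)$ by at most $-\eta\langle\boldsymbol g,\boldsymbol y\rangle+\eta^2\|\boldsymbol g\|_2^2/(2\alpha)$. Furthermore, $\Omega(\boldsymbol 0)=0$ and $\Omega(-\eta\boldsymbol G)\ge-\eta\langle\boldsymbol G,\boldsymbol s\rangle-B_F(\boldsymbol s,\boldsymbol q)$. Summing over the $T$ losses and at most $TJ$ corrections gives
$$\Gamma(\boldsymbol s)\le\frac{B_F(\boldsymbol s,\boldsymbol q)}\eta+(1+\nu^2)\frac{\eta dT}{2\alpha}.$$
Insert this into (3), and use $\nu^2+2/M\le2\nu\le\varepsilon$ and $\rho\nu\le\varepsilon$. ☐

For the Euclidean regularizer, the choices $\boldsymbol q=(\frac12,\dots,\frac12)$ and $\eta=1/(2\sqrt T)$ give $R_T\le(\frac12+2\varepsilon)d\sqrt T$. The entropic regularizer of Component Hedge has $\alpha=1$ on $[0,1]^d$. Since $F$ need not be smooth, it can be used without the shift required in Koriche (2018).

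### 3.3. The Minimax Constant

The next guide treats each attribute as a two-expert game. It uses the Gaussian form of Cover's potential (Cover, 1965; Greenstreet et al., 2022).

*Proof of Theorem 1(b).* For a standard normal variable $Z$, let
$$\varphi(a,v)=\tfrac12\mathbb E|a+\sqrt vZ|,\qquad\kappa(a,v)=\frac{e^{-a^2/2v}}{\sqrt{2\pi v}} .$$
Direct differentiation gives $\varphi_{aa}=\kappa$ and $\varphi_v=\kappa/2$. For $v\ge1$ it also gives
$$\kappa\le\frac1{2\sqrt v},\qquad|\kappa_a|\le\frac1{v\sqrt{2\pi e}}\le\frac1{4v},\qquad|\kappa_v|\le\frac1{2\sqrt{2\pi}\,v^{3/2}}\le\frac1{4v}.$$
Put $v_t=T-t+2$. Consider an attribute with literals $i,\bar\imath$, and let $a=G(i)-G(\bar\imath)$. During round $t$ the guide holds
$$y(i)=\tfrac12-\varphi_a(a,v_t),\qquad y(\bar\imath)=\tfrac12+\varphi_a(a,v_t).$$
A correction changes $a$ by at most $2/M$, and so changes each coordinate by at most $1/(M\sqrt{v_t})$. Thus the guide is stable with $\delta_t=d/\sqrt{v_t}$. Note that $\sum_{t\le T}v_t^{-1/2}\le2\sqrt T$.

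For an update $\boldsymbol g$, write $\zeta=g(i)-g(\bar\imath)$. The attribute contributes to $\Gamma(\boldsymbol s)$ at most
$$\tfrac12|a_{\rm final}|-\sum\zeta\,\varphi_a(a,v_t)\le\varphi(a_{\rm final},1)-\sum\zeta\,\varphi_a(a,v_t).\tag{4}$$
We bound (4) by telescoping. Let $v=v_t$. For a correction, $|\zeta|\le2/M$, so Taylor's theorem gives
$$\varphi(a+\zeta,v)-\varphi(a,v)-\zeta\varphi_a(a,v)\le\frac1{M^2\sqrt v}.$$
For the loss that ends the round, $|\zeta|\le1$ and $v$ decreases by one. For some $a'$ between $a$ and $a+\zeta$, and some $v'\in[v-1,v]$,
$$\begin{aligned}\varphi(a+\zeta,v-1)-\varphi(a,v)-\zeta\varphi_a(a,v)&=\tfrac12\zeta^2\kappa(a',v)-\tfrac12\kappa(a+\zeta,v')\\&\le\tfrac12\big(\kappa(a',v)-\kappa(a+\zeta,v')\big)\le\frac1{4(v-1)}.\end{aligned}$$
Hence (4) is at most $\varphi(0,T+1)+\frac14(\ln T+1)+2\nu^2\sqrt T$. Here $\varphi(0,T+1)=\sqrt{(T+1)/2\pi}\le\sqrt{T/2\pi}+\frac14$. Summing over the $d/2$ attributes,
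$$\Gamma(\boldsymbol s)\le d\sqrt{T/8\pi}+\tfrac d8(\ln T+2)+\nu^2d\sqrt T .$$
The other terms of (3) add at most $(\rho\nu+2/M)d\sqrt T$. By (2), $\nu^2+\rho\nu+2/M\le\varepsilon$. ☐

Taking $\varepsilon=1/(1+\ln T)$ keeps the expected time at $\tilde{\mathcal O}(|C|)$ and gives regret $(1+o(1))\,d\sqrt{T/8\pi}$ as $T\to\infty$, uniformly over circuits. The classical two-expert lower bound shows that this constant cannot be improved over the class.

**Proposition 5.** For every $n$, there is a smooth `dDNNF` circuit of size $\mathcal O(d)$ on which every learner has worst-case regret at least $(1-o(1))\,d\sqrt{T/8\pi}$.

*Proof.* Take the conjunction of $x_i\vee x_{\bar\imath}$ over all attributes. For each attribute and round, independently draw the two losses uniformly from $\{(0,1),(1,0)\}$. Every learner has expected loss $nT/2$. The best solution has expected loss $n(T-\mathbb E|X_T|)/2$, where $X_T$ is a sum of $T$ independent uniform signs. Finally, $\mathbb E|X_T|\sim\sqrt{2T/\pi}$. ☐

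### 3.4. Semi-Bandit Feedback

Importance weights are available because $\boldsymbol p_t$ is known exactly. However, $p_t(i)$ may be much smaller than $y_t(i)$. We therefore enlarge the denominator, in the spirit of implicit exploration (Kocák et al., 2014), and charge the bias to the distance term in (1).

*Proof of Theorem 1(c).* Let $\eta=\sqrt{\ln2/T}$, and use
$$y(i)=\frac{e^{-\eta G(i)}}{e^{-\eta G(i)}+e^{-\eta G(\bar\imath)}},\qquad g_t(i)=\frac{\ell_t(i)s_t(i)}{\max\{p_t(i),y_t(i)\}} .$$
The logistic function is $\frac14$-Lipschitz, so the guide is stable with $\delta_t=\eta n$.

Let $\mathbb E_t$ be the expectation over $\boldsymbol s_t$ given the past, $\boldsymbol p_t$, $\boldsymbol y_t$ and $\boldsymbol\ell_t$. Then $\mathbb E_tg_t(i)\le\ell_t(i)$ and $y_t(i)\,\mathbb E_tg_t(i)=\ell_t(i)\min\{p_t(i),y_t(i)\}$. Consequently,
$$\langle\boldsymbol\ell_t,\boldsymbol p_t-\boldsymbol s\rangle\le\|\boldsymbol p_t-\boldsymbol y_t\|_1+\mathbb E_t\langle\boldsymbol g_t,\boldsymbol y_t-\boldsymbol s\rangle .$$
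So the expected regret against a fixed $\boldsymbol s$ is at most the expectation of the right side of (1).

The usual potential argument for exponential weights, applied to each attribute, gives
$$\Gamma(\boldsymbol s)\le\frac{n\ln2}\eta+\frac1\eta\sum_{\text{updates}}\sum_{i=1}^dy(i)\big(e^{-\eta g(i)}-1+\eta g(i)\big).$$
For a correction, use $e^{-x}-1+x\le x^2$ for $x\ge-1$. Its contribution is at most $\eta n/M^2$. For $\boldsymbol g_t$, use $e^{-x}-1+x\le x^2/2$ for $x\ge0$, together with $y_t(i)\,\mathbb E_tg_t(i)^2\le1$. Its expected contribution is at most $\eta n$. Therefore
$$\bar R_T\le\frac{n\ln2}\eta+\eta nT\Big(1+\nu^2+\frac1M\Big)+\rho\nu d\sqrt T\le(\sqrt{\ln2}+\varepsilon)\,d\sqrt T ,$$
where the last step uses $\eta nT\le d\sqrt T/2$ and (2). ☐

In particular, $\varepsilon=1/6$ gives $\bar R_T\le d\sqrt T$. This order is optimal by Proposition 5, whose losses are fixed in advance.

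### 3.5. A Strategy without Flows

When $|C|$ is very large compared with $d$, powers of $\ln|C|$ may exceed powers of $d$. The next result improves on $\mathcal O(d^2|C|\ln T)$ for circuits of every size. It applies Moreau smoothing to the potential of EH.

**Proposition 6.** For a smooth `dDNNF` circuit and full information, $R_T\le d\sqrt T$ is attainable in $\mathcal O(\sqrt d\,|C|\ln(dT))$ time per round.

*Proof.* Let $\Lambda(\boldsymbol\theta)=\ln\sum_{\boldsymbol s\in\mathcal S}e^{\langle\boldsymbol\theta,\boldsymbol s\rangle}$. Evaluating $\Lambda$ and sampling from the associated exponential family take $\mathcal O(|C|)$ time (Koriche, 2018, Proposition 2). A backward pass gives the mean $\nabla\Lambda(\boldsymbol\theta)$ in the same time. The Hessian of $\Lambda$ is a covariance matrix of trace at most $d/4$. With $\boldsymbol q=(\frac12,\dots,\frac12)$, define
$$\Psi(\boldsymbol u)=\min_{\boldsymbol\theta}\Big\{\Lambda(\boldsymbol\theta)+\langle\boldsymbol u-\boldsymbol\theta,\boldsymbol q\rangle+\tfrac12\|\boldsymbol u-\boldsymbol\theta\|_2^2\Big\}.$$
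The minimizer $\boldsymbol\theta^*$ satisfies $\boldsymbol p^*:=\nabla\Lambda(\boldsymbol\theta^*)=\boldsymbol q+\boldsymbol u-\boldsymbol\theta^*$. Keeping $\boldsymbol\theta^*$ fixed shows that
$$\Psi(\boldsymbol u+\boldsymbol v)\le\Psi(\boldsymbol u)+\langle\boldsymbol v,\boldsymbol p^*\rangle+\tfrac12\|\boldsymbol v\|_2^2 .$$
We have $\Psi(\boldsymbol 0)\le\Lambda(\boldsymbol 0)\le n\ln2$. From $\Lambda(\boldsymbol\theta)\ge\langle\boldsymbol\theta,\boldsymbol s\rangle$ and $\frac12\|\boldsymbol s-\boldsymbol q\|_2^2=d/8$, we also have $\Psi(\boldsymbol u)\ge\langle\boldsymbol u,\boldsymbol s\rangle-d/8$. Telescoping along $\boldsymbol u_t=-T^{-1/2}\sum_{\tau<t}\boldsymbol\ell_\tau$ yields
$$\sum_t\langle\boldsymbol\ell_t,\boldsymbol p_t^*-\boldsymbol s\rangle\le\Big(\frac{\ln2}2+\frac18+\frac12\Big)d\sqrt T\le0.98\,d\sqrt T .$$
The inner objective is $1$-strongly convex and $(1+d/4)$-smooth, and $\|\boldsymbol u_t-\boldsymbol\theta_t^*\|_2\le\sqrt d/2$. Started at $\boldsymbol u_t$, accelerated gradient descent (Nesterov, 2004) therefore finds $\boldsymbol\theta_t$ within distance $1/(20\sqrt{dT})$ of $\boldsymbol\theta^*_t$ in $\mathcal O(\sqrt d\ln(dT))$ iterations. Sampling with parameter $\boldsymbol\theta_t$ adds at most $T\cdot\sqrt d\cdot\frac d4\cdot\frac1{20\sqrt{dT}}=d\sqrt T/80$ to the regret. ☐

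## 4. Conclusions

On smooth `DNNF` circuits, a round of minimax optimal prediction costs no more than one offline optimization, up to polylogarithmic factors. The same running time suffices for the optimal semi-bandit rate. Lemma 1 does not use the circuit, so it applies to any decision set that has a tracker.

Our results are theoretical, and we report no experiments. The near-linear bound inherits the overhead of fast flow solvers, although the regret bounds hold with any exact solver. We do not know whether regret $\mathcal O(d\sqrt T)$ is attainable in strictly linear time per round, or whether the method extends to bandit feedback.
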